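# An approximation scheme for serial lot-sizing with non-speculative costs and stationary capacities and set-ups, quasi-polynomial in the numbers of levels, periods and items

Claude

*Autonomous unpublished manuscript*

***Abstract.*** We study single-item serial lot-sizing with a hard capacity at every level, when the number $L$ of levels is part of the input. Capacities and set-up costs are stationary but may differ between levels. Unit and holding costs are linear and non-speculative. For integer demands and capacities, $T$ periods and total demand $Q$, we compute a feasible plan within a factor $1+\varepsilon$ of optimal in time $n^{O(\varepsilon^{-1}\log^{10}n)}$, where $n=(L+1)TQ$. The known exact algorithms for level-dependent capacities are exponential in $L$. The result extends to customer backlogging and to set-up costs that vary within a constant ratio. Without backlogging, the dependence on $Q$ can be removed if an arbitrarily small relative excess over the capacities is tolerated.

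***Keywords:*** Capacitated Lot-Sizing; Serial Supply Chains; Approximation Schemes; Planar Separators.

## 1. Introduction

In the Serial Capacitated Lot-Sizing Problem (SCLSP), a product is made at the first level of a chain and travels through the remaining levels to a customer, whose demand is known for $T$ periods. Each level can receive only a limited quantity per period. It pays a set-up cost whenever it receives anything, and it also pays for each unit received or held in stock. We seek the cheapest plan for the whole chain.

The model describes production lines and distribution channels in which every machine or vehicle has its own limit. These limits interact. A fast level prefers large lots, but a slow neighbour needs several periods to supply or absorb each of them. The resulting delays accumulate along the chain. They cannot simply be rounded, because a level working at full capacity never recovers lost time.

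Piñeyro et al. [16] considered the SCLSP with stationary capacities and non-speculative costs. Their algorithm is exponential in the number $L$ of levels, and they asked for faster procedures that retain good solution quality. Later exact algorithms for level-dependent capacities are also exponential in $L$. To our knowledge, no constant-factor guarantee has been published with running time subexponential in $L$, even for demands written in unary.

We show that the exponential dependence disappears when any fixed relative error is accepted. We assume integer demands, integer stationary capacities, linear non-speculative unit and holding costs, and set-up costs that vary over time by at most a factor $\kappa$ within each level. No relation between the capacities or set-up costs of different levels is required. With total demand $Q$ and $n=(L+1)TQ$, we find a plan that respects every capacity and costs at most $1+\varepsilon$ times the optimum, in time $n^{O(\kappa\varepsilon^{-1}\log^{10}n)}$. For constant $\kappa$ and polynomially bounded $Q$, this is a quasi-polynomial time approximation scheme. The customer may be backlogged, and the first level may have speculative costs and arbitrary set-up costs.

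The main new tool is a family of *templates*, which are partial plans computed from the data alone. Any feasible plan can be postponed locally until it coincides with a template. The additional set-ups cost only a polylogarithmic multiple of the nearby set-ups, suitably weighted, however many levels are involved. We apply this operation along separators near which the plan spends very little.

Section 2 reviews earlier work and Section 3 formulates the problem. Section 4 establishes the structure of near-optimal solutions, Section 5 gives the algorithm, and Section 6 lists open questions.

## 2. Literature Review

For one level, Florian and Klein [4] gave a polynomial algorithm for stationary capacity and concave costs. Time-dependent capacities make the problem NP-hard (Florian et al. [5]), although it still has a fully polynomial approximation scheme (van Hoesel and Wagelmans [19]). Without capacities, the serial problem is polynomial (Zangwill [20]), and assembly systems with stationary set-up costs have a 2-approximation (Levi et al. [11]).

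Kaminsky and Simchi-Levi [10] studied a capacitated two-stage chain. Van Hoesel et al. [18] treated longer chains with a capacity at the first level only, and proposed capacities at the other levels for future research. Hwang et al. [9] solved the first-level case in time polynomial in both $L$ and $T$.

With capacities at all levels, Piñeyro et al. [16] proposed a recursive enumeration of plans with a stated running time of $O(T^{3L})$. We use their principle of transferring activity to later periods, but none of their propositions. Ahmed et al. [2] obtained time $(LT)^{O(kL)}$ for concave costs and $k$ distinct capacities, and listed the case of a varying number of levels as open. Goisque and Rapine gave polynomial algorithms for models with *identical* capacities, for two levels [7] and for any number of levels with identical batch sizes [6].

Our recursion follows the separator method of Adamaszek and Wiese [1] and Har-Peled [8]. Pilipczuk et al. [15] carried that method to planar graphs, using the Voronoi separators of Marx and Pilipczuk [13]. Proposition 2 and the sampling step of Proposition 3 are versions of their arguments, proved here in the form we need. Patching a solution along a separator goes back to Arora [3]. Power-of-two lots (Roundy [17]) and the tracking of individual items (e.g., Muharremoglu and Tsitsiklis [14]) are familiar in inventory theory. Our contribution is the patching result for hard capacities, Proposition 1, and the directed distance that makes it compatible with separators.

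## 3. Problem Statement

We use the following notation, for $t=1,\dots,T$ and $\ell=1,\dots,L$:

- $D_t$: the nonnegative integer demand, with total $Q=\sum_tD_t\ge1$.
- $C_\ell$: the positive integer capacity of level $\ell$. We may assume $C_\ell\le Q$.
- $x_t^\ell$, $y_t^\ell$: the quantities received and held by level $\ell$.
- $x_t^{L+1}$, $\bar y_t$: the quantity delivered to the customer, and the backlog.
- $K_t^\ell,c_t^\ell,h_t^\ell$: the nonnegative rational set-up, unit and holding costs.
- $\pi_t\ge0$: the unit backlogging cost. The value $\pi_t=\infty$ forbids backlogging.

The problem is

$$\min\ \sum_{\ell=1}^L\sum_{t=1}^T\left(K_t^\ell\,\mathbf 1[x_t^\ell>0]+c_t^\ell x_t^\ell+h_t^\ell y_t^\ell\right)+\sum_{t=1}^T\pi_t\bar y_t\tag{P}$$

subject to, for all $\ell\le L$ and all $t$,

$$y_t^\ell=y_{t-1}^\ell+x_t^\ell-x_t^{\ell+1},\qquad \bar y_t=\bar y_{t-1}+D_t-x_t^{L+1},\tag{1}$$

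$$y_0^\ell=y_T^\ell=\bar y_0=\bar y_T=0,\tag{2}$$

$$x_t^\ell\le C_\ell,\qquad x,y,\bar y\ge0.\tag{3}$$

We assume that (P) has a solution of finite cost. Once the set-ups are fixed it is a minimum-cost flow problem, so it has an integer optimal solution. Throughout, $n=(L+1)TQ$ and $N=\lceil\log_2n\rceil$. Running times omit a factor polynomial in the input length.

We now restate (P) in terms of items. Number them $1,\dots,Q$ in order of their due periods, and let them pass every level in this order. Regard delivery as level $L+1$, with $C_{L+1}=Q$ and $K^{L+1}=c^{L+1}=h^{L+1}=h^0=0$. If item $q$ enters level $\ell$ in period $t$, charge it

$$g_{\ell,q}(t)=c_t^\ell+\sum_{i=t}^T\left(h_i^\ell-h_i^{\ell-1}\right).$$

For $\ell=L+1$, add the backlogging cost of the item, or $\infty$ if $t$ precedes its due period. By telescoping, these charges sum to all the costs other than set-ups.

Let $V=\{1,\dots,L+1\}\times\{1,\dots,Q\}$ be the grid graph in which $(\ell,q)$ is joined to $(\ell+1,q)$ below it and to $(\ell,q+1)$ on its right. A *schedule* is a function $\tau:V\to(0,T]$ such that

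$$\tau(\ell+1,q)\ge\tau(\ell,q),\qquad \tau(\ell,q+1)\ge\tau(\ell,q)+1/C_\ell.\tag{4}$$

The *period* of a node $v$ is $\lceil\tau(v)\rceil$. A *lot* is a maximal set of nodes of one row with the same period. Let $K(\tau)$ be the total set-up cost of the lots. The cost of the schedule is

$$F(\tau)=K(\tau)+\sum_{v\in V} g_v(\lceil\tau(v)\rceil).$$

Every integer solution of (P) gives a schedule of equal cost. Indeed, interpolate the cumulative quantity of each level linearly between integer times, and let $\tau(\ell,q)$ be the first time at which it reaches $q$.

The algorithm works with a discrete counterpart. A *labeling* gives each node $(\ell,q)$ an integer $\zeta(\ell,q)\in[1,C_\ell T]$, and hence the period $\lceil\zeta(\ell,q)/C_\ell\rceil$. It is *valid* if labels increase strictly along rows and periods do not decrease down columns. Its cost is defined from its periods as above.

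A valid labeling has at most $C_\ell$ items in each lot of row $\ell$. If its cost is finite, it therefore gives a solution of (P) of equal cost. Every schedule has the valid labeling $\zeta(\ell,q)=\lceil C_\ell\tau(\ell,q)\rceil$, with the same periods.

## 4. The near-optimal solutions of the SCLSP under particular assumptions

Call the rows $2\le\ell\le L$ *inner*. For the inner rows only, and for some $\kappa\ge1$, we assume

$$c_t^\ell+h_t^\ell\ge h_t^{\ell-1}+c_{t+1}^\ell\quad\text{for all }t<T,\tag{5}$$

$$K_t^\ell\le\kappa K_{t'}^\ell\quad\text{for all }t,t'.\tag{6}$$

Condition (5) is the absence of speculative motives. We use it only through its consequence that $g_v$ is nonincreasing on the inner rows. Both conditions hold, with $\kappa=1$, when all costs are stationary and holding costs do not decrease downstream. This is the example given in [16].

We measure set-ups by weights that do not depend on time. Let $\bar K_\ell=\max_tK_t^\ell$ on the inner rows and $\bar K_\ell=0$ on the other two. Put $K^*=\max_\ell\bar K_\ell$ and

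$$\omega_\ell=\max\left\{\bar K_\ell,\ \frac{K^*}{(L+1)T}\right\}.$$

If $K^*=0$, take all $\omega_\ell=1$ instead. In either case, any two weights are within a factor $(L+1)T$ of each other.

Given a schedule $\tau$, place weight $\omega_\ell$ on the last node of every lot of row $\ell$. Let $w_\tau(A)$ be the total weight in a set $A\subseteq V$. Every row has between $1$ and $T$ lots, so when $K^*>0$,

$$w_\tau(V)\le\kappa K(\tau)+K^*\le2\kappa K(\tau).\tag{7}$$

### 4.1. Postponing a schedule to a template

The *quadrant* of $u=(a,p)$ consists of the nodes $v=(k,q)$ with $k\ge a$ and $q\ge p$. For these nodes define

$$d(u,v)=\frac{q-p}{\min_{a\le j\le k}C_j},\qquad \delta_\tau(u,v)=\tau(v)-\tau(u)-d(u,v).$$

Outside the quadrant put $\delta_\tau(u,v)=\infty$. By (4), $\delta_\tau\ge0$. It is the amount by which $u$ can be postponed without forcing $v$ to move. It satisfies the triangle inequality, because $d(u,v')\ge d(u,v)+d(v,v')$ whenever the right side is defined. We write

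$$\mathcal B_\tau(u,r)=\{v:\delta_\tau(u,v)<r\}.$$

A *template at $u$* is a function $Z$ that is finite and satisfies (4) on the quadrant of $u$, and equals $-\infty$ elsewhere. Then $\max\{\tau,Z\}$ also satisfies (4).

A node $v$ is *displaced* by $Z$ if $Z(v)>\lceil\tau(v)\rceil$. The *charge* of $Z$ is

$$\mathrm{ch}_\tau(Z)=\sum_\ell\omega_\ell\,\bigl|\{\lceil Z(v)\rceil: v\text{ is a displaced node of row }\ell\}\bigr|.$$

It bounds the weight of the new set-ups in $\max\{\tau,Z\}$.

The simplest template is $d(u,\cdot)$, extended by $-\infty$. It suffices for short postponements:

$$\mathrm{ch}_\tau\bigl(\tau(u)+r+d(u,\cdot)\bigr)\le3\,w_\tau(\mathcal B_\tau(u,r))\qquad\text{for }0\le r<3.\tag{8}$$

To see this, note that the template in (8) equals $\tau(v)+r-\delta_\tau(u,v)$ at $v$. If it displaces a node of a lot, it also displaces the last node of that lot, which therefore lies in $\mathcal B_\tau(u,r)$. The displaced nodes of the lot move into the next three periods.

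For longer postponements, $d(u,\cdot)$ may break a large lot into many small ones. The next proposition avoids this. Its template does not depend on $\tau$, which is essential for the algorithm.

**Proposition 1.** Let $\beta=221N^5$. For every node $u$ and every $\rho\in\{1,2,4,\dots\}$ with $\rho\le T$, one can compute in time polynomial in $n$ a template $Y=Y_{u,\rho}$ at $u$ such that:

(a) $\rho\le Y(v)-d(u,v)\le2\rho$ on the quadrant of $u$;

(b) $\mathrm{ch}_\tau(\tau(u)+Y)\le\beta\,w_\tau(\mathcal B_\tau(u,3\rho))$ for every schedule $\tau$.

**Proof.** Let $u=(a,p)$. Within this proof, write $(k,z)$ for the node $(k,p+z)$, so that $0\le z<2^N$. Put

$$\sigma_k=\max_{a\le j\le k}1/C_j,\qquad\lambda=\rho/(3N).$$

Thus $d(u,(k,z))=\sigma_kz$.

*Step 1: phases and groups.* For $0\le i<N$, *phase* $i$ consists of the columns with $2^i\le z<2^{i+1}$. In this phase, round each $\sigma_k$ up to a multiple of $\lambda2^{-i}$. The rows with the same rounded value $\sigma$ are consecutive, and we call them a *group* $\Gamma$. For $k\in\Gamma$ and $z$ in the phase,

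$$\sigma_kz\le\sigma z\le\sigma_kz+2\lambda.\tag{9}$$

*Step 2: sharing time among the rows of a group.* Fix a phase and a group. A *profile* is a real vector $(\vartheta_k,b_k)_{k\in\Gamma}$ such that, for all $j\le k$ in $\Gamma$,

$$\begin{gathered}0\le\vartheta_j\le\vartheta_k\le3\rho,\qquad1\le b_k\le Q,\\ \sigma(b_k-1)\le\vartheta_k+1,\qquad\vartheta_j+(b_k-1)/C_j\le\vartheta_k+1.\end{gathered}\tag{10}$$

One may think of $\vartheta_k$ as a time lag that lets row $k$ collect a lot of size $b_k$. Profiles form a nonempty polytope.

Let $\psi$ be the linear interpolation of $1/b$ at $b=1,\dots,Q$. It is convex, and $\psi(b)\ge1/b$. For $e\in\Gamma$, let $\Phi(e)$ be the minimum over all profiles of $\sum_{k\in\Gamma,\,k\le e}\omega_k\psi(b_k)$. This is a linear program of size polynomial in $n$.

We use a standard doubling argument to find one profile that is good for every $e$. The values $\Phi(e)$ lie between $\min_k\omega_k/Q$ and $(L+1)\max_k\omega_k$, whose ratio is at most $n^2$. Hence $\lfloor\log_2\Phi(e)\rfloor$ takes at most $3N$ values. For each value, take the last $e$ attaining it and an optimal profile for that $e$. Let $(\vartheta^*,b^*)$ be the average of these profiles. It is a profile, and $b^*\ge b/(3N)$ for each profile $(\vartheta,b)$ in the average. Consequently,

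$$\sum_{k\in\Gamma,\,k\le e}\omega_k/b_k^*\le6N\,\Phi(e)\qquad\text{for every }e\in\Gamma.\tag{11}$$

*Step 3: the template.* Put $\theta_k=\vartheta_k^*/(9N^2)$, so that $\theta_k\le\lambda/N$. For $y\ge0$ define

$$G_k(y)=\max\Bigl\{\sigma y,\ \max_{j\in\Gamma,\,j\le k}(\theta_j+y/C_j)\Bigr\}.$$

Write $z=\sum_{h=0}^{N-1}z_h$ in binary, with $z_h\in\{0,2^h\}$. Set $Y(k,0)=\rho$, and in phase $i$ set

$$Y(k,z)=\rho+3\lambda i+\sum_{h=0}^{N-1}G_k(z_h).\tag{12}$$

Since $\sigma y\le G_k(y)\le\sigma y+\lambda/N$, the sum in (12) lies in $[\sigma z,\sigma z+\lambda]$. By (9),

$$\rho+3\lambda i\le Y(k,z)-\sigma_kz\le\rho+3\lambda(i+1),\tag{13}$$

which proves (a).

We next verify (4). Within a group, $G_k$ is nondecreasing in $k$. From one group to the next, $\sigma z$ grows by at least $\lambda2^{-i}z\ge\lambda$. Thus $Y$ does not decrease down columns.

When $z+1$ begins a phase, (13) and $Y(k,0)=\rho$ give $Y(k,z+1)-Y(k,z)\ge\sigma_k\ge1/C_k$.

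For steps within a phase, let $\bar G_k=G_k-G_k(0)=G_k-\theta_k$. This function is nonnegative, convex and zero at zero, and is therefore superadditive. Passing from $z$ to $z+1$ switches on some binary digit $h$ and switches off all lower digits. Since $2^h=1+\sum_{h'<h}2^{h'}$,

$$Y(k,z+1)-Y(k,z)=\bar G_k(2^h)-\sum_{h'<h}\bar G_k(2^{h'})\ge\bar G_k(1)\ge1/C_k.$$

So $Y$ is a template.

*Step 4: the template has large lots.* Let $B_k$ be the largest power of two with $B_k-1\le(b_k^*-1)/(9N^2)$. Then

$$1/B_k\le18N^2/b_k^*.\tag{14}$$

Dividing the last two inequalities of (10) by $9N^2$ shows that $\bar G_k(B_k-1)\le1$.

Call a *block* the nodes of row $k$ in the phase that share the value $\lfloor z/B_k\rfloor$. Within a block, $Y$ varies by at most

$$\sum_{h:\,2^h<B_k}\bar G_k(2^h)\le\bar G_k(B_k-1)\le1.$$

Thus $\tau(u)+Y$ places each block in at most two periods.

*Step 5: comparison with a schedule.* Fix $\tau$, a phase and a group. Call a node $(k,z)$ of this phase and group *exposed* if

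$$\lceil\tau(k,z)\rceil<\tau(u)+\sigma z+2\rho.$$

Call the intersection of a lot of $\tau$ with the phase a *piece*. We use four facts.

1. Every displaced node is exposed, by (a) and (9).
2. In each column, the exposed nodes form an initial segment of $\Gamma$.
3. In each piece, the exposed nodes form a final segment.
4. If $(k,z)$ is exposed, the last node $(k,z'')$ of its lot lies in $\mathcal B_\tau(u,3\rho)$.

Fact 4 holds because $\tau(k,z'')\le\lceil\tau(k,z)\rceil<\tau(u)+\sigma_kz''+2\lambda+2\rho$, and $2\lambda\le\rho$.

Consider a column $z$ whose last exposed row is $e$. For $k\le e$ in $\Gamma$, let $m(k,z)$ be the number of nodes from $(k,z)$ to the end of its piece, inclusive, and put

$$\vartheta_k=\tau(k,z)-\tau(u)-\sigma z+2\lambda,\qquad b_k=m(k,z).$$

For $k>e$ put $\vartheta_k=3\rho$ and $b_k=1$.

We claim that this is a profile. The first line of (10) follows from (4), $\delta_\tau\ge0$, (9) and the definition of exposure. The second line is immediate for $k>e$. For $k\le e$, let $z'=z+b_k-1$. The nodes $(k,z)$ and $(k,z')$ have the same period, so $\tau(k,z')<\tau(k,z)+1$. On the other hand, for $j\le k$,

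$$\tau(k,z')\ge\tau(u)+\sigma z'-2\lambda,\qquad\tau(k,z')\ge\tau(j,z')\ge\tau(j,z)+(b_k-1)/C_j.$$

These give the second line of (10) and prove the claim.

As $\psi(b)=1/b$ at integers, (11) now yields

$$\sum_{k\in\Gamma,\,k\le e}\frac{\omega_k}{b_k^*}\le6N\sum_{k\in\Gamma,\,k\le e}\frac{\omega_k}{m(k,z)}.\tag{15}$$

Suppose that row $k$ has $E_k$ exposed nodes, lying in $n_k$ pieces. A piece has at most $2^{N-1}$ nodes, so the sum of $1/m(k,z)$ over a piece is at most $N$. Summing (15) over the columns gives

$$\sum_{k\in\Gamma}\omega_kE_k/b_k^*\le6N^2\sum_{k\in\Gamma}\omega_kn_k.$$

By fact 3, the exposed nodes of row $k$ meet at most $E_k/B_k+2n_k$ blocks. By fact 1, Step 4 and (14), this phase and group contribute to the charge at most

$$2\sum_{k\in\Gamma}\omega_k\left(E_k/B_k+2n_k\right)\le(216N^4+4)\sum_{k\in\Gamma}\omega_kn_k.$$

By fact 4, the sum of $\omega_kn_k$ over all groups of one phase is at most $w_\tau(\mathcal B_\tau(u,3\rho))$.

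Finally, a displaced node in column $z=0$ contributes one period, and the last node of its lot lies in $\mathcal B_\tau(u,\rho)$. Since $N(216N^4+4)+1\le\beta$, (b) follows. ■

### 4.2. Separators with few nearby set-ups

We use the theorem of Lipton and Tarjan [12]: in a planar graph with $k$ nodes and nonnegative node weights, one can delete at most $2\sqrt{2k}$ nodes so that each remaining component has at most two thirds of the total weight. In a rooted forest, the *root path* of a node joins it to the root of its tree.

**Proposition 2.** Let $G$ be a simple planar graph with at least three nodes, let $A$ be a set of its nodes, and fix a rooted spanning forest with $M$ trees. There are at most $72\sqrt M$ root paths whose deletion leaves at most $2|A|/3$ nodes of $A$ in each component.

**Proof.** Add edges to make $G$ a plane triangulation. Assign each node of $A$ to an incident face, and weight each face by the number of nodes assigned to it.

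Let $H$ be the subgraph of the dual that consists of all faces and the duals of the non-forest edges. Its degrees are at most three, and it is connected because the forest has no cycle. By Euler's formula, a spanning tree $U$ of $H$ omits exactly $M-1$ edges.

Root $U$ at a face whose deletion leaves components of weight at most $|A|/2$. Mark this face and the ends of the omitted edges, and close the marked set under lowest common ancestors. At most $4M$ faces are marked.

A *region* is a single marked face, or a component of $U$ after deleting the marked faces. There are at most $16M$ regions. At most three edges of $H$ leave any region. For an unmarked region this holds because it has one edge upward and, by the closure, at most one downward.

The *boundary* of a region consists of the edges of $G$ with exactly one incident face in the region. It has at most three non-forest edges. Being a sum of triangles modulo two, it meets every edge cut in an even number of edges. Take a forest edge of the boundary, and consider the cut around the subtree below it. This cut has no other forest edge, so some non-forest boundary edge has an end in that subtree. Hence the nodes of the boundary are covered by the root paths of the ends of its non-forest edges, at most six paths in all.

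The adjacency graph of the regions is a minor of the dual, and so is planar. Select at most $12\sqrt M$ regions by the Lipton–Tarjan theorem, and delete the root paths that cover their boundaries.

The faces around a surviving node either all lie in one selected region, or all lie in one component of unselected regions. Adjacent nodes share a face, so the same holds for each surviving component of $G$. In the first case the region has more than one face, and so has weight at most $|A|/2$. In the second case the weight is at most $2|A|/3$. ■

For $v=(k,q)$ in the quadrant of $u=(a,p)$, the *route* from $u$ to $v$ goes down to the last row of minimum capacity among $a,\dots,k$, then right to column $q$, then down to $v$. There are at most $n^2$ routes. If $x$ lies on this route, the remainder of the route is the route from $x$ to $v$, and $d(u,v)=d(u,x)+d(x,v)$. Therefore

$$\delta_\tau(u,v)=\delta_\tau(u,x)+\delta_\tau(x,v).\tag{16}$$

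A *standard template* is a function $\xi+Y_{u,\rho}$ or $\xi+d(u,\cdot)$ with $\xi\in(0,T]$. Fix $0<\varepsilon\le1$, and put

$$\gamma=\frac{\varepsilon}{8\kappa N},\qquad s=\left\lceil\frac{7\cdot72^2N^2\beta}{\gamma}\right\rceil=O(\kappa N^8/\varepsilon).$$

**Proposition 3.** Let $\tau$ be a schedule. Let $A\subseteq V$ be connected, and suppose that $V\setminus A$ has at most $2Ns$ components. There are at most $s$ routes, whose nodes in $A$ form a set $S$, and at most $5Ns$ standard templates $Z_j$, such that:

(a) each component of $A\setminus S$ has at most $2|A|/3$ nodes;

(b) $\max_jZ_j\ge\tau$ on $S$;

(c) $\max_jZ_j\le\tau$ outside $A$ and on rows $1$ and $L+1$;

(d) $\sum_j\mathrm{ch}_\tau(Z_j)\le\gamma\,w_\tau(A)$.

**Proof.** We omit the subscript $\tau$. Put $W=w(A)$ and $m=\lceil5N\beta s/\gamma\rceil$.

*Sampling.* There is a set $R\subseteq A$ of at most $mN$ nodes that meets every set $\mathcal B(v,r)\cap A$ of weight greater than $W/m$. If $W=0$, take $R$ empty. Otherwise draw $mN$ nodes of $A$ independently, with probabilities proportional to their weights. The balls with a given centre are nested, so it suffices to meet at most $n$ sets. Each is missed with probability at most $(1-1/m)^{mN}\le e^{-N}<1/n$.

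Call a node *terminal* if it lies in $R$, outside $A$, or in row $1$ or $L+1$. For $v\in V$, let $\hat v$ be the lexicographically first terminal that minimizes $\delta(v,\cdot)$, and let $r(v)=\delta(v,\hat v)$. Row $L+1$ ensures that $r(v)$ is finite, and

$$\tau(v)+r(v)\le\tau(\hat v)\le T.$$

If $v$ is terminal, then $\hat v=v$. The ball $\mathcal B(v,r(v))$ contains no terminal. It therefore lies in $A\setminus R$, and

$$w\bigl(\mathcal B(v,r(v))\bigr)\le W/m.\tag{17}$$

*The routes.* Let $x$ lie on the route from $v$ to $\hat v$. For every terminal $v'$ we have $\delta(x,v')\ge\delta(v,v')-\delta(v,x)$, with equality for $v'=\hat v$ by (16). Thus $\hat v$ is a nearest terminal for $x$, and every nearest terminal for $x$ is also one for $v$. Hence

$$\hat x=\hat v,\qquad r(x)=r(v)-\delta(v,x).\tag{18}$$

Add a node $o$ in the outer face of the grid, adjacent to all nodes of rows $1$ and $L+1$. Define a rooted spanning forest of this planar graph as follows.

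- Each nonterminal $v$ has as parent the next node on its route to $\hat v$.
- Each node of $A$ in row $1$ or $L+1$ has parent $o$.
- The node $o$ and the remaining nodes of $R$ are roots.
- Each component of $V\setminus A$ receives an arbitrary rooted spanning tree.

The number of trees is $M\le1+mN+2Ns\le7N^2\beta s/\gamma$, so $72\sqrt M\le s$. By (18), the root path of a node $v\in A$ has the same nodes in $A$ as the route from $v$ to $\hat v$. All other root paths avoid $A$. Proposition 2 therefore gives at most $s$ such routes satisfying (a).

*The templates.* Say that $Z$ *covers* $v$ if $Z(v)\ge\tau(v)$. Treat each chosen route separately. Let $x$ be its first node in $A$ that is not yet covered, and let $r=r(x)$.

If $r<3$, take $Z=\tau(x)+r+d(x,\cdot)$. By (18), it covers the rest of the route.

If $r\ge3$, let $\rho$ be the largest power of two with $3\rho\le r$, and take $Z=\tau(x)+Y_{x,\rho}$. By Proposition 1(a), on the quadrant of $x$,

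$$\rho-\delta(x,v)\le Z(v)-\tau(v)\le2\rho-\delta(x,v).$$

Thus $Z$ covers every $v$ with $\delta(x,v)\le\rho$. As $\rho>r/6$, (18) shows that the next uncovered node $x'$, if any, has $r(x')<5r/6$. We repeat from $x'$.

Since initially $r\le T$, each route needs at most $4N+1\le5N$ templates, and (b) holds. Each template exceeds $\tau$ only inside its ball $\mathcal B(x,r(x))$, which contains no terminal. This proves (c). By (8), Proposition 1(b) and (17), each template has charge at most $\beta W/m$. The total is at most $5Ns\beta W/m\le\gamma W$, which proves (d). ■

### 4.3. Decomposable solutions

The *pattern* of a standard template $Z$ is the function $(\ell,q)\mapsto\lceil C_\ell Z(\ell,q)\rceil$, with value $-\infty$ outside the quadrant.

A *cut* of a connected set $A\subseteq V$ consists of at most $s$ routes and at most $5Ns$ patterns. Writing $S$ for the nodes of $A$ on these routes, we require each component of $A\setminus S$ to have at most $2|A|/3$ nodes.

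A labeling is *decomposable on $A$* if, for some cut of $A$, it equals the maximum of the patterns on $S$ and is decomposable on every component of $A\setminus S$. The recursion ends when $S=A$.

**Proposition 4.** Assume (5) and (6). For every schedule $\tau^*$ of finite cost, there is a schedule $\tau$ whose labeling is decomposable on $V$ and which satisfies

$$F(\tau)\le F(\tau^*)+\varepsilon K(\tau^*).$$

**Proof.** Start with $\tau=\tau^*$ and all nodes *free*, and proceed in rounds. In each round, apply Proposition 3 to every component $A$ of the free nodes, using the same current schedule. Replace $\tau$ by the maximum of $\tau$ and all the templates obtained. Then declare the nodes of all the sets $S$ no longer free.

The new function satisfies (4). By (c), it is unchanged on rows $1$ and $L+1$. In particular it is at most $T$, so it is a schedule. Also by (c), the templates of $A$ affect neither the other components nor the nodes fixed earlier. By (b), the labels on each $S$ now equal the maximum of the patterns chosen for its component, and they never change again.

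By (a), there are at most $2N$ rounds, since $(2/3)^{2N}n<1$. Let $A'$ be a component of $A\setminus S$. Its complement consists of $V\setminus A$, at most $s$ routes, and the other components of $A\setminus S$, each of which touches $S$. Thus the number of components of the complement grows by at most $s$ per round, and the hypothesis of Proposition 3 always holds. The final labeling is decomposable on $V$.

By (d), the new set-ups of one round have total weight at most $\gamma w_\tau(V)$. Hence $w_\tau(V)$ grows by a factor at most $1+\gamma$ per round. The new set-ups of all rounds have weight at most

$$\bigl((1+\gamma)^{2N}-1\bigr)\,w_{\tau^*}(V)\le\frac{\varepsilon}{2\kappa}\,w_{\tau^*}(V).$$

They occur in inner rows, where a set-up costs at most its weight. If $K^*=0$ they cost nothing. Otherwise they cost at most $\varepsilon K(\tau^*)$, by (7).

Finally, nodes have only been postponed, and only in inner rows. By (5), no term $g_v$ has increased. ■

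## 5. The algorithm for the SCLSP under particular assumptions

The algorithm finds a cheapest decomposable labeling. It first lists all patterns. There are $O(nN)$ functions $Y_{u,\rho}$ and $d(u,\cdot)$. For each of them, as the shift $\xi$ increases through $(0,T]$, each coordinate of the pattern changes at most $QT$ times. Sorting these change points lists all patterns in time polynomial in $n$.

The cost of a labeling is a sum of terms on nodes and edges.

- A node $v$ carries $g_v$, together with the set-up cost of its period if it lies in the last column.
- A horizontal edge whose ends have different periods carries the set-up cost of its left end.
- A label out of range, or an edge that violates validity, costs $\infty$.

The procedure in Figure 1 receives a connected set $A$ and labels $\zeta$ for all its neighbours outside $A$. It minimizes the sum of the terms that involve a node of $A$. The initial call is Solve$(V,\emptyset)$.

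```
Solve(A, ζ):
  best = ∞
  For each cut of A {
    S  = the nodes of A on the routes of the cut
    ζ' = ζ, extended to S by the maximum of the patterns
    value = the sum of the terms that involve a node of S
            and no node of A \ S
    If value < ∞ {
      For each component A' of A \ S {
        value = value + Solve(A', ζ')
      }
    }
    If value < best { best = value; record the labels of A }
  }
  Return best, with the recorded labels
```

Figure 1: The approximation scheme

**Theorem 1.** Consider (P) with integer demands and integer stationary capacities, and assume (5) and (6) for levels $2,\dots,L$. For $0<\varepsilon\le1$, the algorithm returns a feasible solution of cost at most $1+\varepsilon$ times the optimum. It is deterministic and runs in time $n^{O(\kappa\varepsilon^{-1}\log^{10}n)}$, where $n=(L+1)TQ$.

**Proof.** No term involves two different components of $A\setminus S$. By induction on $|A|$, Solve returns the minimum over the labelings that are decomposable on $A$.

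Apply Proposition 4 to the schedule $\tau^*$ of an integer optimal solution. The returned cost is at most $F(\tau^*)+\varepsilon K(\tau^*)\le(1+\varepsilon)F(\tau^*)$. As this is finite, the returned labeling is valid and gives a feasible solution of (P).

Each call examines $n^{O(Ns)}$ candidate cuts and makes at most $n$ recursive calls for each. The depth is at most $2N$. The total time is $n^{O(N^2s)}=n^{O(\kappa N^{10}/\varepsilon)}$. ■

The error is at most $\varepsilon$ times the set-up cost of an optimal solution, so it does not grow with the purchasing or holding costs. The proof also applies unchanged to item-dependent costs $g_{\ell,q}$, provided they are nonincreasing on the inner rows.

### 5.1. Demands of arbitrary size

A small tolerance on the capacities removes the dependence on $Q$.

**Corollary 1.** Let the demands and the stationary capacities be rational, with backlogging forbidden. Assume (5) for all levels $1,\dots,L$, and (6) for levels $2,\dots,L$. For $0<\varepsilon,\eta\le1$, one can find a solution for the capacities $(1+\eta)C_\ell$ whose cost is at most $1+\varepsilon$ times the optimum for the capacities $C_\ell$. The running time is that of Theorem 1 with $n$ replaced by $(L+1)T/\eta$.

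**Proof.** Let $\mu=\eta Q/(2T^2)$. Divide $[0,Q]$ at the multiples of $\mu$ and at the cumulative demands. This gives at most $2T^2/\eta+T$ intervals, each of length at most $\mu$ and with a single due period. Treat each interval as one item, and multiply its costs $g$ by its length. Allow level $\ell$ to receive $\lceil C_\ell/\mu\rceil+T$ such items per period.

Take an optimal solution of the original problem, and round each cumulative quantity $X_t^\ell=\sum_{i\le t}x_i^\ell$ down to a division point. This preserves the order of the levels, meets the demand and creates no set-up. The unit and holding costs equal a constant plus

$$\sum_{\ell=1}^L\sum_{t<T}\left(c_t^\ell+h_t^\ell-h_t^{\ell-1}-c_{t+1}^\ell\right)X_t^\ell,$$

so by (5) they do not increase. The number of items received in period $t$ is the number of division points in $(X_{t-1}^\ell,X_t^\ell]$, which is at most $\lceil C_\ell/\mu\rceil+T$. Thus the optimum of the new instance is no larger than the original one.

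Apply the algorithm to the new instance. In its solution, level $\ell$ receives a quantity of at most

$$C_\ell+(T+1)\mu\le C_\ell+\eta Q/T\le(1+\eta)C_\ell$$

per period. The last inequality holds because feasibility of the original problem implies $Q\le TC_\ell$. ■

### 5.2. An example of a template

We illustrate formula (12) with three binary digits and lags chosen by hand. Take three levels with capacities $(1,4,1)$, slope $\sigma=1$ and $\theta=(0,2,2)$. Then

$$G_1(y)=y,\qquad G_2(y)=\max\{y,\,2+y/4\},\qquad G_3(y)=2+y.$$

Table 1 gives the periods $\lceil\frac14+\sum_hG_k(z_h)\rceil$ of eight items.

| Item $z$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| Level 1, $C_1=1$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
| Level 2, $C_2=4$ | 7 | 7 | 7 | 7 | 9 | 9 | 9 | 9 |
| Level 3, $C_3=1$ | 7 | 8 | 9 | 10 | 11 | 12 | 13 | 14 |

Table 1. The periods given by a template

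The fast level uses only two set-ups, while both slow levels work without interruption. The template obtains large lots in exchange for a time lag, and gives up no capacity at the bottlenecks.

## 6. Conclusions and future research

We have considered serial lot-sizing with stationary level-dependent capacities, linear non-speculative unit and holding costs, and set-up costs that vary over time within a constant ratio. For integer data and every fixed $\varepsilon$, a feasible $(1+\varepsilon)$-optimal plan can be found in time quasi-polynomial in the numbers of levels, periods and items. In particular, for polynomially bounded demand this problem is not APX-hard, unless every problem in NP can be solved in quasi-polynomial time.

The result is theoretical, since the exponent is far too large for computation. Whether a polynomial-time scheme exists remains open. So does the question of exact feasibility in quasi-polynomial time when the demands are exponentially large, where Corollary 1 needs a tolerance.

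Our cost assumptions do not include all those of [16], which allow general concave functions and set-up costs that fall over time by an unbounded factor. Extending Proposition 1 to those cases is a natural next step. Assembly and distribution networks would need a further idea, because their item graphs need not be planar.
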